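# Two transient states suffice for exponential periods of successive approximations in unichain Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive approximations, without an aperiodicity transformation, in finite two-person zero-sum Markov games with $N\ge3$ states in which every pair of pure stationary strategies has one recurrent class. Apart from a linear drift, the approximations are asymptotically periodic. If each of the underlying chains has at most one transient state, we show that the period is at most $N(N-1)$. If two transient states are allowed, we construct games with polynomially many actions and period at least $2^{N-O(\sqrt{N\log N})}$. With no restriction on the numbers of transient states and actions, the largest period has the exact order $2^N/\sqrt N$, which is the order of the known bound for arbitrary games.

## 1. Introduction, Notations and First Lemmas

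This paper is about successive approximations $v_0,v_1,\dots$ in unichain Markov games whose data are left untransformed. We do not study the speed of convergence. Our question is how long the period of the limiting oscillation can be.

Van der Wal [15] treated games with $N$ states in which each pair of pure stationary strategies produces one recurrent class. Unlike the irreducible model of Hoffman and Karp [7], his model admits transient states. He proved that $v_{n+1}-v_n$ converges geometrically to the value if all transition matrices have a positive diagonal, which can be arranged by Schweitzer's transformation [12]. Explicit rates for the transformed game were given by Akian, Gaubert, Naepels and Terver [3].

For one player the diagonal condition can be traded for a short lag. By the results of Schweitzer and Federgruen [13] (see also [2]), in the unichain case $(v_{n+d}-v_n)/d$ converges to the value for some $d\le N$. For two players the best bound known to us is $d\le\binom N{\lfloor N/2\rfloor}$, due to Lemmens and Scheutzow [10]. It makes no use of the chain structure. It is attained by examples of Gunawardena and Sparrow (see [6], [10]), and Just and Enciso [8] constructed sparse monotone Boolean networks with exponentially long orbits. Neither construction imposes a unichain condition.

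We determine how far the convergence theorem of [15] extends, in this lagged form, to untransformed games. The answer depends on the number of transient states.

| Transient states allowed in each chain | Largest period | Theorem |
|---|---|---|
| none | $N$ | 1 |
| at most one | between $N$ and $N(N-1)$ | 2 |
| at most two | at least $2^{N-O(\sqrt{N\log N})}$ | 3 |
| any number | $\Theta(2^N/\sqrt N)$ | 4 |

Section 2 contains the first two lines. The first is elementary. The second rests on the fact that paths of different slopes on a torus must meet, an idea familiar from Aubry–Mather theory [4]. Sections 3 and 4 contain the examples.

We use the notations of [15]. The state space is $S=\{1,\dots,N\}$ and all action sets are finite. If the players choose $k$ and $\ell$ in state $i$, the first receives $r(i,k,\ell)$ from the second, and the next state is $j$ with probability $p(j|i,k,\ell)$. Randomized policies $f,h$ give a reward vector $r(f,h)$ and a transition matrix $P(f,h)$. We put
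$$Uv:=\max_f\min_h\{r(f,h)+P(f,h)v\},\qquad v_{n+1}:=Uv_n .$$
Further, $e=(1,\dots,1)^T$, and $\Delta w$ and $\nabla w$ are the largest and smallest components of $w$. If $f$ is optimal in $Uv$ and $h$ is optimal in $Uw$, then
$$Uv-Uw\le P(f,h)(v-w).\tag{1.1}$$

**Assumption A($\tau$).** For all pure policies $f,h$, the chain $P(f,h)$ has exactly one recurrent class and at most $\tau$ transient states.

Thus A(0) is irreducibility and A($N-1$) is the unichain assumption. Under the latter, $Uv=v+ge$ has a solution, and $g$ is the value ([15], theorem 1 and lemma 2). We apply two known results to $F(v):=Uv-ge$.

- If $F:\mathbb R^N\to\mathbb R^N$ is nonexpansive in the sup-norm and has a fixed point, every orbit converges to a periodic orbit (see [11]).
- If $F$ is order-preserving and $F(v+ce)=F(v)+ce$ for all real $c$, every periodic orbit has at most $\binom N{\lfloor N/2\rfloor}$ points [10].

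Hence for each $v_0$ there is a periodic sequence $(x_t)_{t\in\mathbb Z}$ with
$$Ux_t=x_{t+1}+ge,\qquad v_n=nge+x_n+o(1).\tag{1.2}$$
Its least period $T$ is called *the period* of the approximations.

The following lemma tracks the states in which a difference is maximal, in the spirit of lemma 8 of [15].

**Lemma 1.** Let $d\in\mathbb Z$.

i) The number $\varphi(d):=\Delta(x_{t+d}-x_t)$ does not depend on $t$. It is zero if $T\mid d$ and positive otherwise.

ii) Put $I(t,d):=\{i\mid x_{t+d}(i)-x_t(i)=\varphi(d)\}$. In every $i\in I(t,d)$, some pair of actions leads into $I(t-1,d)$ with probability one.

iii) Under A($\tau$), the set $\bigcup_t I(t,d)$ has at least $N-\tau$ elements.

**Proof.** i) By (1.1), $\Delta(x_{t+d}-x_t)$ is nonincreasing in $t$. Being periodic, it is constant. The vectors $x_{t+d}-x_t$ sum to zero over a period. So $\varphi(d)\ge0$, with equality exactly when they all vanish.

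ii) By (1.1), $x_{t+d}-x_t\le P(f,h)(x_{t+d-1}-x_{t-1})$ for some $f,h$. If $i\in I(t,d)$, row $i$ of this matrix must be concentrated on $I(t-1,d)$. Take any two actions that $f$ and $h$ use in $i$ with positive probability.

iii) By ii), the union is closed under some pair of pure policies. It therefore contains the recurrent class of that pair. □

**Corollary 1.** For every $d\ge1$,
$$d^{-1}\nabla(v_{n+d}-v_n)\le g\le d^{-1}\Delta(v_{n+d}-v_n).\tag{1.3}$$
The width of this band decreases to $(\varphi(d)+\varphi(-d))/d$ as $n\to\infty$. In particular, it tends to zero if and only if $T\mid d$.

**Proof.** By (1.1), the upper end is nonincreasing and the lower end is nondecreasing. By (1.2), their limits are $g+\varphi(d)/d$ and $g-\varphi(-d)/d$. □

**Lemma 2.** Assume A($\tau$), and let $B$ be a proper subset of $S$ with more than $\tau$ elements. Then there is a state $i\notin B$ such that, for all $t$ and $d$,
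$$i\in I(t,d)\ \Longrightarrow\ B\cap I(t-1,d)\ne\emptyset .$$

**Proof.** The set $S\setminus B$ is too small to contain a recurrent class, so no pair of pure policies makes it closed. Hence in some $i\notin B$ every pair of actions leads to $B$ with positive probability. Apply lemma 1 ii). □

All our examples are *delay games*. In a state $i\ge2$ there is no choice, the reward is zero, and the next state is $i-1$. In state 1 the actions $k,\ell$ give a reward $r_{k\ell}$ and lead to $j$ with probability $p_{k\ell}(j)$. Every state leads to state 1, so such a game is unichain. It satisfies A($\tau$) if every $p_{k\ell}$ gives positive probability to $\{N-\tau,\dots,N\}$.

Suppose a periodic sequence of numbers $(y_n)_{n\in\mathbb Z}$ satisfies
$$y_n=\operatorname{val}\Big[r_{k\ell}+\sum_{j=1}^Np_{k\ell}(j)\,y_{n-j}\Big]_{k,\ell},\tag{1.4}$$
where val is the value of a matrix game. Then $x_t(j):=y_{t-j}$ satisfies $Ux_t=x_{t+1}$. So for $v_0=x_0$ the period of the approximations is the least period of $y$.

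The starting vector is not essential. After adding $\sum_jp(j|i,k,\ell)x_0(j)-x_0(i)$ to $r(i,k,\ell)$, the approximations started in $0$ are $x_n-x_0$.

## 2. At Most One Transient State

We begin with irreducible games.

**Theorem 1.** Under A(0) the period is at most $N$, and this bound is attained.

**Proof.** Let $N\ge2$. Lemma 2 assigns to each state $j$ a state $i$ such that $i\in I(t,d)$ always implies $j\in I(t-1,d)$. This assignment has a cycle, of length $m\le N$ say. Let $i$ lie on it.

By lemma 1 iii), $i\in I(t,m)$ for some $t$. Going round the cycle gives $i\in I(t-km,m)$ for all $k\ge0$. The sum of $T$ consecutive equalities of this kind is $T\varphi(m)=0$. Hence $T\mid m$.

A cyclic permutation of the states attains $T=N$. □

For the rest of this section we assume A(1), $N\ge3$ and $T>1$. A state of $I(t,d)$ can now be traced back only to one of two states. We will arrange these alternatives on a torus and show that all the resulting paths have the same slope. This slope then determines a multiple of $T$.

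For distinct states $a,b$, let $\psi(a,b)\notin\{a,b\}$ be a state given by lemma 2 for $B=\{a,b\}$. The map $(a,b)\mapsto(b,\psi(a,b))$ acts on $N(N-1)$ ordered pairs and has a cycle. So there are states $z_c$, $c\in\mathbb Z_m$, with
$$z_c=\psi(z_{c-2},z_{c-1}),\qquad 3\le m\le N(N-1).$$

Consider the directed graph on $\mathbb Z_m\times\mathbb Z_T$ with arcs
$$(c,t)\to(c-s,t-1),\qquad s\in\{1,2\}.$$
We call $c$ the *column* of $(c,t)$ and $s$ the *size* of the arc. The *slope* of a closed walk is the average size of its arcs. Put
$$y(c,t):=x_t(z_c),\qquad E_d:=\{(c,t)\mid y(c,t+d)-y(c,t)=\varphi(d)\}.$$
Since $z_0\ne z_1$, lemma 1 iii) shows that $E_d$ is nonempty. By the choice of $\psi$, each vertex of $E_d$ has a successor in $E_d$. Thus every $E_d$ contains a closed walk.

**Lemma 3.**

i) Two closed walks with different slopes have a common vertex.

ii) If a closed walk has slope $\rho$, and $d$ is an integer with $\rho d\in m\mathbb Z$, then the walk contains $(c,t)$ and $(c,t+d)$ for some $c,t$.

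**Proof.** Repeat the walk indefinitely in both directions. Its vertices can then be written as $(\gamma(t)\bmod m,\ t\bmod T)$, $t\in\mathbb Z$. Here $\gamma$ is integer-valued, $\gamma(t)-\gamma(t-1)\in\{1,2\}$, and $\gamma(t)-\rho t$ is periodic.

i) The difference of two such functions has increments in $\{-1,0,1\}$. If the slopes differ, it takes both signs, so it has a zero.

ii) The function $\gamma(t+d)-\gamma(t)-\rho d$ is integer-valued and periodic with mean zero. Its increments lie in $\{-1,0,1\}$, so it has a zero. □

**Lemma 4.** There is a number $\rho$ such that, whenever $T\nmid d$, every closed walk in $E_d$ has slope $\rho$.

**Proof.** Let $T\nmid d$. The sets $E_d$ and $E_{-d}-(0,d)$ are disjoint, since a common vertex would give $\varphi(d)+\varphi(-d)=0$. The second set contains a closed walk. By lemma 3 i), all closed walks in $E_d$ therefore have one slope $\rho_d$.

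Suppose $\rho_d\ne\rho_{d'}$. Then $E_d$ meets $E_{d'}-(0,d)$, which gives
$$\varphi(d+d')\ge\varphi(d)+\varphi(d').$$
For $(c,t)\in E_{d+d'}$ we have
$$\varphi(d+d')=[y(c,t+d)-y(c,t)]+[y(c,t+d+d')-y(c,t+d)].$$
The brackets are at most $\varphi(d)$ and $\varphi(d')$, so both bounds are attained. Thus $E_{d+d'}\subset E_d$, and in the same way $E_{d+d'}\subset E_{d'}$. A closed walk in $E_{d+d'}$ now has both slopes, a contradiction. □

**Lemma 5.** If $d$ is an integer with $\rho d\in m\mathbb Z$, then $T\mid d$.

**Proof.** Suppose not, and let $d'$ maximize $\varphi$ over the multiples of $d$. Then $\varphi(d')>0$. By lemmas 4 and 3 ii), $E_{d'}$ contains vertices $(c,t)$ and $(c,t+d')$. Hence $\varphi(2d')\ge2\varphi(d')$, contrary to the choice of $d'$. □

It remains to find a small $d$ of this kind.

**Lemma 6.** There is an integer $d$ with $1\le d\le m$ and $\rho d\in m\mathbb Z$.

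**Proof.** Let $\varphi^*:=\max_d\varphi(d)>0$. Two values of $y$ in the same column differ by at most $\varphi^*$. Call a pair $(u,u')$ of vertices in the same column *extreme* if $y(u)-y(u')=\varphi^*$. Let $A$ and $A'$ be the sets of first and second members of extreme pairs. A vertex of $A$ maximizes $y$ in its column, and a vertex of $A'$ minimizes it. So $A\cap A'=\emptyset$, and

(2.1) any $u\in A$ and $u'\in A'$ in the same column form an extreme pair.

If $((c,t),(c,t'))$ is extreme, then $\varphi(t-t')=\varphi^*$ and $(c,t')\in E_{t-t'}$. This vertex has a successor in $E_{t-t'}$. Therefore

(2.2) the members of an extreme pair can be moved along arcs of equal size so that the pair stays extreme.

Repeat (2.2) until a pair recurs. By lemma 4 this gives closed walks of slope $\rho$ in both $A$ and $A'$. These sets are disjoint, so by lemma 3 i) every closed walk within either of them has slope $\rho$.

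Give an arc of size $s$ the weight $s-\rho$. Closed walks within $A$ or $A'$ have weight zero. So the following numbers are finite, the empty walk being allowed:
$$a(u):=\text{the largest weight of a walk within }A\text{ ending in }u,$$
$$a'(u'):=\text{the smallest weight of a walk within }A'\text{ ending in }u'.$$
In a move (2.2) of weight $\omega$, the change in $a$ is at least $\omega$ and the change in $a'$ is at most $\omega$.

Start from an extreme pair for which $a(u)-a'(u')$ has its largest value $\mu$, and make $m$ moves. All pairs obtained have the value $\mu$. Hence in each move both $a$ and $a'$ change by exactly the weight of the move.

Two of these $m+1$ pairs lie in the same column. Call them $(u_1,u_1')$ and $(u_2,u_2')$, and let the second follow the first after $d$ moves of total weight $\Omega$. By (2.1), the pairs $(u_2,u_1')$ and $(u_1,u_2')$ are extreme as well. Their values are $\mu+\Omega$ and $\mu-\Omega$, so $\Omega=0$. The sizes of the $d$ moves therefore add up to $\rho d$. Their sum is a multiple of $m$, because the moves return to the same column. □

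Lemmas 5 and 6 give $T\le m$, and we have proved

**Theorem 2.** If $N\ge3$ and A(1) holds, the period is at most $N(N-1)$ for every starting vector.

So with at most one transient state, the band (1.3) closes for some lag $d\le N(N-1)$ without any transformation of the data. We have not determined whether $N(N-1)$ can be replaced by $N$.

## 3. Two Transient States

In this section we construct a delay game satisfying A(2). We cut the sequence $y$ into rows of length $N-1$. The lags $N-2$, $N-1$ and $N$ then refer to three adjacent cells of the preceding row, so neighbouring cells can exchange their contents. Such a crossing of two signals was impossible on the torus of section 2.

First we build long cycles on rows of bits, using rules that depend on place and time. Then we add a few cells from which place and time can be recognized. Finally we obtain all the rules from one matrix game.

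A *step* on a row of cells replaces, simultaneously, the content of each cell by the maximum or the minimum of two cells chosen from itself and its neighbours. The two may coincide, and each cell may have its own rule. A *program* is a finite sequence of steps.

We use the following known result [1], [14]. The threshold functions
$$\mathrm{Th}_w(\xi_1,\dots,\xi_b)=1\iff\xi_1+\dots+\xi_b\ge w$$
have formulas of depth $O(\log b)$ in the binary operations $\wedge,\vee$ and the constants $0,1$. The way negations are removed in the next proof is Berkowitz's device for slice functions (see [16]).

**Lemma 7.** For every $b\ge2$ there are a program of length $b^{O(1)}$ on $b+O(\log b)$ cells and an initial row of bits that recurs for the first time after $2^b-1$ runs of the program.

**Proof.** An exchange of two neighbours is one step. So an instruction "write the maximum (or minimum) of cells $c'$ and $c''$ into cell $c$" can be carried out for arbitrary cells in polynomially many steps: bring the operands next to $c$, operate, and undo the exchanges. By induction on $D$, a formula of depth $D$ can be evaluated with $O(2^D)$ such instructions and $D+1$ scratch cells.

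Encode $\xi\in\{0,1\}^b$ by a row containing $\xi$, the binary digits of $|\xi|:=\sum_i\xi_i$, the complements of these digits, the constants 0 and 1, and $O(\log b)$ scratch cells set to 0. The statement $|\xi|=w$ is a conjunction $C_w$ of stored bits. Moreover
$$1-\xi_i=\bigvee_{w=0}^b\Big(C_w\wedge\mathrm{Th}_w\big((\xi_j)_{j\ne i}\big)\Big).$$

Consider the operation $\xi_i:=\xi_i+\xi_j\pmod 2$, where $i\ne j$. It affects $O(\log b)$ bits of the encoding, and the new value of each is a function of $(\xi_i,\xi_j,|\xi|)$. Each new value is thus a disjunction of at most $4(b+1)$ terms. A term is the conjunction of some $C_w$, one of $\xi_i,1-\xi_i$, and one of $\xi_j,1-\xi_j$. By the identity above, this is a formula in $\wedge,\vee$ of depth $O(\log b)$ in the stored bits. We compute the new bits in scratch cells, copy them to their places, and clear the scratch cells.

Multiplication by a generator of the multiplicative group of $\mathbb F_{2^b}$ is a linear map of $\mathbb F_2^b$ that permutes the nonzero vectors in one cycle. By Gaussian elimination it is a product of $O(b^2)$ operations of the above kind. Carry them out in turn, starting from the encoding of a nonzero vector. □

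Let $N$ be large and put $M:=N-1$. Choose an integer $s\ge1$, $s=O(\log N)$, such that the programs for all $b\le N$ have length at most $2^s$. Extend them by idle steps to length exactly $2^s$. Choose an integer $w=O(\log N)$, $w\ge2s$, such that they use at most $b+w$ cells. Put $H:=s+1$.

For an integer $\beta$, we lay out the cells $0,\dots,M-1$ in this order:

1. one *plus cell*, then $\beta+w+1$ *minus cells*, then one plus cell;
2. $s$ *clock pairs*, each of two adjacent cells, and after them one plus cell;
3. for each prime $b\le\beta$, a *compartment* of $b+w$ cells followed by one plus cell;
4. plus cells in all remaining places.

Take the largest $\beta$ for which this layout fits. The sum of the primes up to $\beta$ has order $\beta^2/\log\beta$. So $\beta=O(\sqrt{N\log N})$, and there are $O(\sqrt{N/\log N})$ compartments. Since the layout for $\beta+1$ does not fit,
$$\sum_{b\le\beta,\ b\text{ prime}}(b-1)\ge N-O(\sqrt{N\log N}).\tag{3.1}$$

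For $1\le d<M$, let $c$ be the first plus cell after $d$, counting cell 0 as cell $M$. Then $1\le c-d\le\beta+w+1$, so $c-d$ is a minus cell. Thus

(3.2) every nonzero residue modulo $M$ is the difference of a plus cell and a minus cell.

For $u\in\mathbb Z$ and $0\le c<M$, let $y_{uM+c}$ be the content of cell $c$ in *round* $u$, defined as follows.

- Plus cells always contain $H$, and minus cells always contain $-H$.
- Clock pair $i$, $1\le i\le s$, contains $(-1)^{\lfloor u/2^{i-1}\rfloor}\,(H-i,\,-(H-i))$.
- Compartment $b$ runs through the cycle of lemma 7, one step per round, beginning a run in round 0. Its unused cells contain 0.

The sequence $y$ is periodic. Put $Q:=2^sM$ and call $n\bmod Q$ the *phase* of $n$. Plus and minus cells copy themselves, and a clock cell copies itself or its partner. Hence for each phase $\theta$ there are lags $j_1(\theta),j_2(\theta)\in\{N-2,N-1,N\}$ and an operation $\mathrm{op}_\theta\in\{\max,\min\}$ such that
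$$y_n=\mathrm{op}_\theta\big(y_{n-j_1(\theta)},\,y_{n-j_2(\theta)}\big)\quad\text{for all }n\text{ of phase }\theta.\tag{3.3}$$

**Lemma 8.** For any phases $\theta\ne\theta'$ there are integers $1\le a\le H$ and $1\le j^*\le N$ with the following properties. For all $n$ of phase $\theta$ and $n'$ of phase $\theta'$, the differences $\delta(j):=y_{n-j}-y_{n'-j}$ satisfy

i) $|\delta(j)|\le2a$ for all $j$, and $\delta(j^*)=2a$;

ii) $\delta(0)\le2a-1$ if $j^*<N-2$.

**Proof.** We distinguish two cases.

a) $M\nmid\theta-\theta'$. Take $a=H$. By (3.2) there is $j^*\in\{1,\dots,M\}$ such that $\theta-j^*$ belongs to a plus cell and $\theta'-j^*$ to a minus cell. If $\theta$ and $\theta'$ themselves belong to a plus and a minus cell respectively, take $j^*=M=N-1$. Otherwise $\delta(0)\le2H-1$, since only plus cells contain $H$ and only minus cells contain $-H$.

b) $M\mid\theta-\theta'$. Then $(n-n')/M$ is an odd multiple of $2^{i-1}$, where $i\in\{1,\dots,s\}$ depends only on the phases. Take $a=H-i\ge1$.

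Each $\delta(j)$ compares one cell in two rounds. It vanishes for plus cells, minus cells and the clock pairs $1,\dots,i-1$. For later clock pairs and for compartments, $|\delta(j)|\le2a-1$. For the two cells of pair $i$ in any one round, the differences are $2a$ and $-2a$, in an order determined by the phases.

The lags $1,\dots,M+1$ cover both cells of pair $i$ in some round, which provides $j^*$. If $n$ does not belong to pair $i$, then $\delta(0)\le2a-1$. If it does, both cells of that pair in the preceding round have lags in $\{N-2,N-1,N\}$, and we choose $j^*$ from these two. □

We can now define the game.

**Theorem 3.** There is a constant $C$ such that, for all sufficiently large $N$, some $N$-state game satisfying A(2) has successive approximations of period at least
$$2^{N-C\sqrt{N\log N}}.$$
The players have a choice in one state only, where each has $N^{O(1)}$ actions. The rewards are $O(\log N)$ in absolute value, and all data are rational with a common denominator $O(\log N)$.

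**Proof.** We use a delay game. In state 1 the first player chooses $(\theta,k)$ and the second chooses $(\theta',\ell)$, both from $\mathbb Z_Q\times\{1,2\}$.

If $\theta=\theta'$, the reward is zero. The next state is $j_k(\theta)$ if $\mathrm{op}_\theta=\max$, and $j_\ell(\theta)$ if $\mathrm{op}_\theta=\min$.

If $\theta\ne\theta'$, take $a$ and $j^*$ from lemma 8. When $j^*\ge N-2$, the next state is $j^*$. Otherwise it is $N$ with probability $1/(4H)$ and $j^*$ with the remaining probability. Call this distribution $p$. For all $n$ of phase $\theta$ and $n'$ of phase $\theta'$,
$$\sum_jp(j)\,\delta(j)\ge\delta(0).\tag{3.4}$$
Indeed, the left side equals $2a$ in the first case, and is at least $2a-a/H\ge2a-1$ in the second. Define the reward by
$$r:=\max_{n\text{ of phase }\theta}\Big(y_n-\sum_jp(j)\,y_{n-j}\Big).$$
This definition and (3.4) give
$$r+\sum_jp(j)\,y_{n-j}\ge y_n,\qquad r+\sum_jp(j)\,y_{n'-j}\le y_{n'}.\tag{3.5}$$

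Consider the matrix in (1.4) for an index $n$ of phase $\theta$. By (3.3), the $2\times2$ block in which both players name $\theta$ has a saddle point with value $y_n$. By (3.5), all entries outside this block in its two rows are at least $y_n$, and all entries outside it in its two columns are at most $y_n$. So the saddle point is one of the whole matrix, and (1.4) holds.

Every pair of actions in state 1 gives positive probability to $\{N-2,N-1,N\}$, so A(2) holds. Each player has $2Q=N^{O(1)}$ actions. All data are multiples of $1/(4H)$, and $|r|\le2H$.

Let $T$ be the least period of $y$. By lemma 8 i), $Q\mid T$. By lemma 7, $T/Q$ is a multiple of $2^b-1$ for each prime $b\le\beta$. These numbers are pairwise coprime, since $\gcd(2^b-1,2^{b'}-1)=2^{\gcd(b,b')}-1$. Hence $T\ge\prod_b2^{b-1}$, and (3.1) completes the proof. □

The sequence $y$ is integer-valued. So in these games the band (1.3) has width at least $2/d$, at every stage and for every lag $d<T$. Once a second transient state is admitted, no subexponential lag can replace the diagonal condition of [15].

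## 4. Any Number of Transient States

In this section only the unichain assumption is imposed, and the number of actions is unrestricted. We show that the bound of Lemmens and Scheutzow is then attained up to a constant factor. For this we construct a long periodic binary sequence whose segments of length $N$ are pairwise incomparable.

Let $N$ be large. Choose $\kappa\in\{\lceil\log_2N\rceil+1,\lceil\log_2N\rceil+2\}$ such that $q:=N-\kappa-18$ is odd. Let $\mathcal W$ be the set of binary words of length $q$ with $(q-1)/2$ ones and without $\kappa$ cyclically consecutive ones.

In a random word of this length and weight, $\kappa$ given places all contain a one with probability at most $2^{-\kappa}$. Since $q2^{-\kappa}\le\frac12$,
$$|\mathcal W|\ge\frac12\binom q{(q-1)/2}.\tag{4.1}$$

The next proof uses the classical method of joining shift register cycles [5].

**Lemma 9.** There is a permutation of $\mathcal W$ with a single cycle that maps each word $abZ$, where $a,b$ are letters, to $Zab$ or to $Zba$.

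**Proof.** First, any two words of $\mathcal W$ are connected within $\mathcal W$ by rotations and exchanges of adjacent letters. To see this, describe a word up to rotation by the numbers $n_1,\dots,n_{(q+1)/2}\in\{0,\dots,\kappa-1\}$ of ones between successive zeros. An exchange can move one unit from $n_{i+1}$ to $n_i$ whenever $n_{i+1}>0$ and $n_i<\kappa-1$. Doing this as long as possible leads to the unique vector $(\kappa-1,\dots,\kappa-1,*,0,\dots,0)$ with the given sum.

Permutations of the required form exist, for example rotation by two places. Take one with the fewest cycles. If $01Z$ and $10Z$ both belong to $\mathcal W$, they lie on the same cycle, since otherwise exchanging their images would join two cycles.

It follows that $Zab$ lies on the cycle of $abZ$, because it is the image of $abZ$ or of $baZ$. As $q$ is odd, each cycle is closed under all rotations. It is then also closed under all adjacent exchanges within $\mathcal W$. So there is only one cycle. □

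Write this cycle as $(W_i)_{i\in\mathbb Z}$. Let $D_i$ be the word of length $q+2$ that begins with $W_i$ and ends with $W_{i+1}$. It does not contain $\kappa+2$ consecutive ones. Define the *marker*
$$B:=000\,1\,000\,1^{\kappa+8}\,000,$$
and let $y$ be the sequence $\cdots D_0BD_1BD_2B\cdots$. Each block $D_iB$ has length $N+2$, so $y$ repeats after $T:=(N+2)|\mathcal W|$ terms.

**Lemma 10.** If $n\not\equiv n'\pmod T$, there is $j\in\{1,\dots,N\}$ with $y_{n-j}=1$ and $y_{n'-j}=0$.

**Proof.** Write the segment $y_{n-N},\dots,y_{n-1}$ on a circle with $N+2$ places, leaving the last two places blank. The places whose indices belong to markers modulo $N+2$ form one arc. The other $q+2$ places form the *data arc*.

If the data arc contains both blanks, its letters are a beginning of some $D_{i+1}$ followed by an end of $D_i$, and together they spell $W_{i+1}$. Otherwise its letters are at least $q+1$ consecutive letters of one $D_i$. In both cases the following hold.

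a) The segment shows a word $W_i$ in places that depend only on $n\bmod(N+2)$, and $i$ increases by one when $n$ increases by $N+2$.

b) Any $\kappa+4$ consecutive places of the data arc include a nonblank place containing a zero.

Now superimpose the circles for $n$ and $n'$, so that their blanks coincide.

If $n\equiv n'\pmod{N+2}$, then by a) we compare two different words with the same number of ones. This gives the required place.

If the markers are displaced by one or two places, the isolated one of the first marker faces a zero of the second. So does one end of its long run. These two places are not adjacent, so at least one is not blank.

Finally, let the displacement be at least three, and let $R$ be the arc of the long run of the first marker. If $R$ covers a whole block $000$ of the second marker, one of these three places is not blank, and we are done. Otherwise $R$ lies within one of the three arcs between those blocks, extended by two places at each end. The arc of the isolated one is too short, and the arc of the long run is excluded by the displacement. So $R$ covers at least $\kappa+4$ consecutive places of the second data arc, and b) applies. □

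**Theorem 4.** There is a constant $c>0$ such that, for all sufficiently large $N$, the largest period of successive approximations in unichain games with $N$ states lies between
$$c\binom N{\lfloor N/2\rfloor}\quad\text{and}\quad\binom N{\lfloor N/2\rfloor}.$$
The lower bound holds already for games with deterministic transitions, zero rewards and a choice in one state only.

**Proof.** The upper bound is the result of [10] quoted in section 1.

For the lower bound we use a delay game. In state 1 the first player chooses $k\in\mathbb Z_T$ with $y_k=1$, and the second chooses $\ell\in\mathbb Z_T$ with $y_\ell=0$. The reward is zero. The next state is a number $j$ with $y_{k-j}=1$ and $y_{\ell-j}=0$, which exists by lemma 10. (This is the monotone relation of Karchmer and Wigderson [9].)

All entries of the matrix in (1.4) are 0 or 1. If $y_n=1$, row $n\bmod T$ consists of ones. If $y_n=0$, column $n\bmod T$ consists of zeros. So (1.4) holds.

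By lemma 10 the least period of $y$ is $T$. By (4.1) and $2^\kappa\le8N$,
$$T\ge\frac{N+2}2\binom q{(q-1)/2}\ge c'\,\frac{N\,2^{N-\kappa}}{\sqrt N}\ge\frac{c'}8\,\frac{2^N}{\sqrt N}$$
for an absolute constant $c'>0$. Since $\binom N{\lfloor N/2\rfloor}$ has order $2^N/\sqrt N$, the theorem follows. □

Thus the unichain assumption, which limits the period to $N$ for one player, lowers the largest period for two players by at most a constant factor.
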